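# Compositional verification of security protocols that share keys and an arbitrary equational theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Andova, Cremers, Gjøsteen, Mauw, Mjølsnes and Radomirović showed that independent protocols can be verified one at a time, provided that messages form a free algebra, variables hold only nonces, and long-term keys are used only as keys. We prove a composition theorem, in the Dolev–Yao model, for protocols that apply the operators of one common, arbitrary equational theory to common secret keys. Variables need no types, the algebraic operators need no tags, and the number of sessions is unbounded.

The theorem has two hypotheses. The protocols must be independent, in that they keep apart the ciphertexts and hashes they declare as their own. Each protocol must also satisfy, in isolation, a condition that we call discretion. This is essentially a secrecy condition, relative to a contract that describes key corruption and key passing. Under these hypotheses, trace properties such as secrecy and authentication carry over from each protocol to the whole system.

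We give a syntactic criterion for discretion, and we show that discretion is necessary for protocols that use only the common theory, create no nonces and issue no signals to other protocols. We also obtain a theorem on sequential composition, and we show that in a symbolic model Noise protocols with distinct names can share their static keys without losing such trace properties.

## 1 Introduction

Security protocols are usually verified one at a time, but they are deployed together, often with the same long-term keys. A composition theorem states when the separate analyses remain valid.

Andova et al. [1] proved such theorems for *independent* protocols, which never accept each other's ciphertexts. They showed that secrecy and authentication survive in a multi-protocol environment and under chaining. Their messages satisfy no equations, their variables range over nonces, and their long-term keys never occur as message content.

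An example shows what changes when there are equations. An agent $b$ has a static Diffie–Hellman key $x$ and public key $g^x$. In protocol $P$, a sender picks a fresh $e$ and transmits a secret $m$ as

$$g^e,\quad \mathsf{senc}\bigl(m,\ h(P,g^{xe})\bigr).$$

In protocol $Q$, agent $b$ proves possession of $x$ by answering a challenge $y$ with $y^x$. Neither protocol reveals $x$, and they have no ciphertext or hash in common. Still, an intruder who submits $g^e$ to $Q$ learns $m$. So independence and secrecy of the shared keys no longer suffice.

Now let $Q'$ answer with $h(Q',y^x)$. One expects $P$ and $Q'$ to be safe together. The theorems for arbitrary primitives of Ciobâcă and Cortier [7] and of Arapinis, Cheval and Delaune [3] do not show this. They require the protocols to use disjoint signatures, apart from a fixed list of standard primitives, and here both protocols exponentiate with the same key. The theorem of Hess, Mödersheim and Brucker [14] permits much more sharing, but in a free algebra. Cremers, Pallas and Peltonen [10] recently added dynamic corruption, under a disjointness requirement.

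In this paper the protocols may share any equational theory and may use shared secrets inside it. We replace secrecy of the shared keys by *discretion*. Roughly, whenever the intruder can learn a value that a protocol has put into a message, that value must be computable from the protocol's inputs, its own nonces, ciphertexts and hashes, and what has been declared public. In the example, $P$ and $Q'$ are discreet and $Q$ is not. Our results are the following.

- If the protocols are independent and each is discreet in isolation, every trace of the combined system projects to a trace of each protocol in isolation. Secrecy and authentication properties are therefore preserved (Theorem 8). Keys may be corrupted dynamically and passed between protocols in any direction, including cyclically.
- Discretion follows from secrecy claims of the usual kind, together with a condition on where shared operators are applied (Theorem 12). For a large class of protocols that pass no secrets, it follows from a syntactic check (Corollary 13).
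- For protocols that use only the shared theory, create no nonces and issue no signals, discretion is necessary and sufficient for safe composition with every discreet protocol (Theorem 14).

To our knowledge, Theorem 8 is the first composition theorem in which the shared theory is arbitrary and may be applied to shared secrets. It concerns trace properties. The corresponding statement for indistinguishability is false (Section 6).

### Overview of the paper

Section 2 sets up the model. Section 3 defines independence and discretion and proves the theorems on multi-protocol environments and on chaining. Section 4 applies them to the Noise framework. Section 5 discusses related work, and Section 6 concludes.

## 2 Protocols and Their Semantics

As in [1], protocols consist of roles, roles are executed by runs, and runs interleave to form traces. We write out each operation that a role performs, because with equations a message does not determine how it was computed.

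### 2.1 Messages

Fix the number $n$ of protocols. The signature $\Sigma$ is a disjoint union of countable sets: a *shared signature* $\Sigma_0$, a signature $\Sigma_j$ for each protocol $P_j$ $(1\le j\le n)$, and a set $\Sigma_s$ of *seal symbols*.

For $0\le l\le n$, let $E_l$ be any set of equations between $\Sigma_l$-terms that does not imply $x=y$. Seal symbols satisfy no equations, so $E_s=\emptyset$. Some symbols of $\Sigma_0$, such as $sk(\cdot)$, may be *restricted*, which means that the intruder cannot apply them. We assume that $\Sigma_0$ contains an unrestricted constant and that each nonempty $\Sigma_j$ contains a constant.

The set $N$ of names consists of four disjoint, countably infinite sets:

- $N_g$, the *global names*, used for agents, tags and long-term keys;
- $N_f$, the nonces that runs create;
- $N_{\rm pub}$, the intruder's names;
- $N_{\rm sec}$, which will stand for secrets supplied by other protocols.

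The *messages* form the algebra $A$ of terms over $\Sigma$ and $N$ modulo all the equations. The following description of $A$ is standard [4].

**Lemma 1.** *The set $A$ is the disjoint union of $N$ and of sets $A_l$, $l\in\{0,\dots,n,s\}$, such that for each $l$ the $\Sigma_l$-algebra $A$ is the free $E_l$-algebra on $A\setminus A_l$. Messages can be given ranks in $\mathbb N$ so that each element of $A_l$ is generated over $\Sigma_l$ by elements of $A\setminus A_l$ of smaller rank.*

*Proof.* Put $A_l^0=\emptyset$ and $A^r=N\sqcup\bigsqcup_l A_l^r$. Let $A_l^{r+1}$ consist of the non-generators of the free $E_l$-algebra on $A^r\setminus A_l^r$. The generating sets grow with $r$, so $A_l^r\subseteq A_l^{r+1}$. The union of the $A^r$ has both stated properties, where the rank of an element is the first stage that contains it. This union satisfies all the equations. Any map from $N$ to a model of the equations extends uniquely, stage by stage, to a homomorphism on it. Hence the union is $A$. ∎

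Elements of $A_s$ are called *seals*. A seal has a unique form $c(v_1,\dots,v_k)$, and its *parts* are $v_1,\dots,v_k$.

For $l\ne s$, the *parts* of $v\in A_l$ are the elements of the least subset of $A\setminus A_l$ that generates $v$ over $\Sigma_l$. To see that it exists, let finite sets $X$ and $Y$ both generate $v$. The endomorphism that fixes $X$ and sends all other generators to a constant shows that $X\cap Y$ generates $v$.

The relation "is a part of" is well founded, by rank and, for nested seals, by size. A message *occurs* in $v$ if it is reached from $v$ by taking parts zero or more times. Since $E_l$ is nontrivial, no free generator is generated by other free generators. This gives the following fact.

$(\ast)$ Let $f\in\Sigma_l$ with $l\neq s$. Let $X$ consist of those of $v_1,\dots,v_k$ that lie outside $A_l$, together with the parts of those that lie in $A_l$. Then $f(v_1,\dots,v_k)$ either belongs to $X$, or lies in $A_l$ and has all its parts in $X$.

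Seals are taken apart by a fixed set of *opening rules*

$$c(u_1,\dots,u_k),\ w_1,\dots,w_q\ \Rightarrow\ u_p,$$

where the $u$'s and $w$'s are $\Sigma_0$-terms over variables. A position of $c$ is *exposed* if some rule returns it, and *blind* otherwise.

**Example 2.** Encryption and signatures have rules such as

$$\mathsf{senc}(x,y),\,y\Rightarrow x,\qquad \mathsf{aenc}(x,pk(y)),\,y\Rightarrow x,\qquad \mathsf{sign}(x,y),\,g^y\Rightarrow x.$$

Their key positions are blind. A hash function has no rule, so all its positions are blind. Pairing is a seal symbol with two rules that need no key. Exclusive-or, exponentiation and bilinear maps belong in $\Sigma_0$, or in $\Sigma_j$ if only $P_j$ uses them.

For a set $X$ of messages and a set $D$ of seals, let $\mathrm{cl}_D(X)$ be the least superset of $X$ that is closed under the unrestricted symbols of $\Sigma_0$, under building seals that belong to $D$, and under applying opening rules to seals that belong to $D$.

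The *initial knowledge* $M_0$ is a set of messages built from global names with symbols of $\Sigma_0\cup\Sigma_s$.

### 2.2 Protocol specification

A protocol $P_j$ is a possibly infinite set of roles. A *role* is a finite sequence of events. An *event* is a finite list of instructions that is executed entirely or not at all. Each variable is bound once, before it is used, and may hold any message. The instructions are:

1. $\mathsf{new}\ x$, which binds $x$ to a name in $N_f$ that was not created before.
2. $\mathsf{read}\ x$ and $\mathsf{send}\ x$.
3. $x:=a$ for $a\in N_g$, and $x:=f(\bar y)$ for $f\in\Sigma_0\cup\Sigma_j$.
4. Building a seal, or applying an opening rule to a seal, and binding the result to $x$. In both cases the run *handles* the seal. The instruction is marked with a *mode*, either *own* or *shared*. Pairs are always handled in shared mode.
5. The guards "$x=y$", "$x\in N\setminus N_g$" and "$\forall\bar z.\ \bar t\ne\bar u$". Here $\bar t,\bar u$ are tuples of terms over variables, global names and $\Sigma_0\cup\Sigma_j\cup\Sigma_s$.
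6. A *signal* $\ell(x_1,\dots,x_k)$. Each label $\ell$ belongs to one protocol, and it may mark some positions as *exports* and some as *imports*. A variable in an import position becomes bound to a nondeterministically chosen argument of an earlier signal.

Modes do not affect execution, and the analyst may choose them freely. A read with an executable pattern abbreviates a read followed by openings and guards. Else-branches are expressed by negative guards and by roles with a common prefix.

### 2.3 Contracts

Signals record claims, corruptions and the passing of values. A *history* is a finite sequence of signals with messages as arguments. The next definition extends the trace restrictions of [1].

**Definition 3.** A *contract* is a triple $(\chi,\psi,\mathrm{Leak})$.

- The *restriction* $\chi$ and the *promise* $\psi$ are nonempty, prefix-closed sets of histories.
- For each history $\iota$, $\mathrm{Leak}(\iota)$ is a set of messages generated over $\Sigma_0$ by global names and the arguments in $\iota$. It is empty for the empty history and does not shrink when $\iota$ is extended.

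The contract must be *generic*. This means that for every injective $\Sigma_0$-endomorphism $\gamma$ of $A$ that fixes the global names,

$$\iota\in\chi\iff\gamma\iota\in\chi,\qquad \iota\in\psi\iff\gamma\iota\in\psi,\qquad \mathrm{Leak}(\gamma\iota)=\gamma(\mathrm{Leak}(\iota)).$$

The restriction is enforced by the system, the promise has to be proved, and $\mathrm{Leak}$ says what the intruder is given. Conditions on the labels and order of signals, and on equalities between $\Sigma_0$-terms in their arguments and global names, are generic.

A value exported by $P_j$ is *hidden* if it is not in $\mathrm{Leak}$ immediately after the signal in which $P_j$ first exports it. We write $\mathrm{Hid}_j(\iota)$ for the set of these values.

**Example 4.** For dynamic corruption, let $\mathrm{Leak}(\iota)$ contain the long-term keys of every agent $a$ for which $\mathsf{corrupt}(a)$ appears in $\iota$.

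For key passing, let role $r$ of a key exchange export its key with a signal $\mathsf{out}_r(\rho,k)$, where $\rho$ lists the agents. A second protocol imports the key with $\mathsf{in}_r(\rho,k)$. The restriction matches the $\mathsf{in}$ signals injectively with earlier $\mathsf{out}$ signals that have the same $r$, $\rho$ and $k$. The promise may say that no role exports a key twice. The key enters $\mathrm{Leak}$ if it is exported after an agent in $\rho$ has been corrupted.

We fix a contract from now on.

### 2.4 Runs and traces

A *run* executes a prefix of a role. A *composed trace* $\tau$ is a finite interleaving of the events of runs of $P_1,\dots,P_n$ such that:

- all instructions succeed;
- the history of $\tau$ lies in $\chi$;
- every message read in an event lies in $K(\tau')$, where $\tau'$ is the prefix before that event.

The intruder knowledge $K(\tau)$ is the closure of $M_0\cup N_{\rm pub}\cup\mathrm{Leak}(\tau)$ and the messages sent in $\tau$ under all opening rules and all symbols that are not restricted. Here $\mathrm{Leak}$ and $\mathrm{Hid}_j$ are applied to a trace through its history.

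An *isolated trace* of $P_i$ is defined in the same way, with three changes. Only $P_i$ has runs. The symbols of $\Sigma_j$ for $j\ne 0,i$ are absent. Finally, there may be *environment events*, which are finite, possibly empty, lists of signals with labels of the other protocols. These must satisfy two conditions:

- after each environment event the history lies in $\psi$;
- each value they export is a name, which lies in $N_{\rm sec}$ if it is hidden and in $N_{\rm pub}$ otherwise.

Isolated traces depend only on $P_i$ and the contract. If there are no signals, they are the ordinary Dolev–Yao traces of $P_i$, up to idle steps.

### 2.5 Security properties

A *property of $P_i$* is a first-order sentence about a trace, built with $\neg,\wedge,\vee$ and quantifiers. The quantifiers range over positions in the trace, signals, runs of $P_i$ and global names. The atomic formulas express:

- which event of a run of $P_i$, or which signal, occurs at a position, and the order of positions;
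- equality between values, where a value is a variable of a run of $P_i$, an argument of a signal or a global name;
- that the intruder knows such a value at a given position.

Atoms of the last kind may occur only under an odd number of negations. Secrecy, forward secrecy, agreement, session uniqueness and injective synchronisation [9] all have this form.

## 3 Reasoning about Composed Protocols

### 3.1 Independence

**Definition 5.** The protocols $P_1,\dots,P_n$ are *independent* if the following hold in every composed trace.

- **(I1)** A seal handled in own mode is never handled in shared mode and does not occur in $M_0$.
- **(I2)** A seal built in own mode by one protocol is not handled by any other protocol.

When every ciphertext is handled in own mode, (I2) corresponds to the independence of [1]. The definition puts no condition on the use of $\Sigma_0$, and different protocols may handle the same seal in shared mode.

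There is also a syntactic version. A *pattern* for an instruction of type 4 is a term of which the handled seal is an instance whenever the event succeeds. For a role written with pattern matching, one takes the corresponding subterm of the specification.

The protocols are *strongly independent* if patterns can be chosen so that no own-mode pattern unifies with a pattern of another protocol, with a shared-mode pattern, or with a seal that occurs in $M_0$. Unification is modulo the equations, with variables renamed apart.

**Proposition 6.** *Strongly independent protocols are independent.*

*Proof.* A seal that violates (I1) or (I2) is a common instance of two terms that are required not to unify. ∎

Seal symbols are free and distinct names are distinct messages. Hence two patterns that carry different tags in the same place, with only seal symbols above it, do not unify, whatever the equations are.

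### 3.2 Discretion

For a composed or isolated trace $\tau$, we record four sets from the events of $P_j$.

- $\mathrm{Own}_j(\tau)$ consists of the names that $P_j$ creates, the seals it builds in own mode, and those results of its $\Sigma_j$-operations that lie in $A_j$.
- $\mathrm{Put}_j(\tau)$ consists of the messages that $P_j$ sends, the exposed arguments of the seals it builds in own mode, and the arguments of its $\Sigma_j$-operations. We say that $P_j$ *puts* these values.
- $\mathrm{Got}_j(\tau)$ contains the messages that $P_j$ reads. It also contains each result of an own-mode opening, and each result outside $A_j$ of a $\Sigma_j$-operation, unless $P_j$ has put that value by then.
- $\mathrm{Sh}_j(\tau)$ consists of the seals that $P_j$ handles in shared mode.

For a prefix $\sigma'$ of an isolated trace $\sigma$ of $P_i$, let

$$\mathrm{Clean}_i(\sigma',\sigma)=\mathrm{cl}_{\mathrm{Sh}_i(\sigma)}\Bigl(M_0\cup\mathrm{Leak}(\sigma')\cup\mathrm{Got}_i(\sigma')\cup\bigl(\mathrm{Own}_i(\sigma)\setminus\mathrm{Hid}_i(\sigma)\bigr)\Bigr).$$

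**Definition 7.** The protocol $P_i$ is *discreet* if every isolated trace $\sigma$ of $P_i$ satisfies the following.

- **(D1)** The history of $\sigma$ lies in $\psi$.
- **(D2)** Every value that $P_i$ exports in $\sigma$ lies in $\mathrm{Own}_i(\sigma)$.
- **(D3)** For every prefix $\sigma'$ of $\sigma$,
$$\bigl(\mathrm{Put}_i(\sigma')\cup\mathrm{Hid}_i(\sigma)\bigr)\cap K(\sigma')\ \subseteq\ \mathrm{Clean}_i(\sigma',\sigma).$$

Condition (D3) is a secrecy claim: a value that was put or hidden must stay secret for as long as it is not clean. Blind arguments of own-mode seals are not put, so they may depend on shared secrets in any way.

The set $N_{\rm pub}$ is deliberately left out of $\mathrm{Clean}_i$. In an isolated trace these names also stand for the nonces of other protocols, which the real intruder need not know. The protocol $Q$ of the introduction fails (D3) on the input $g^e$ with $e\in N_{\rm pub}$, although the intruder of the isolated trace could have computed the answer.

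### 3.3 Multi-protocol environments

Let $\tau$ be a composed trace, let $i$ be an index, and let $\alpha:A\to A$ be a map. The *view* $\alpha\cdot\tau$ is obtained by replacing each event of a protocol other than $P_i$ by the environment event consisting of its signals, and then applying $\alpha$ to all values.

**Theorem 8.** *Let $P_1,\dots,P_n$ be independent, and let each of them be discreet. For every composed trace $\tau$ and every $i$ there is an injective map $\alpha:A\to A$, fixing the global names, such that $\alpha\cdot\tau$ is an isolated trace of $P_i$ and*

$$\alpha(K(\tau'))\subseteq K(\alpha\cdot\tau')\quad\text{for every prefix }\tau'\text{ of }\tau.$$

*Consequently, every property of $P_i$ that holds in all isolated traces of $P_i$ holds in all composed traces.*

The map $\alpha$ replaces whatever belongs to another protocol by a name. Two things need care. First, the argument is circular: a view is legal because the other protocols are discreet, and their discretion applies only to legal views. Second, a late export can hide a value that the other views have so far treated as public. We therefore keep an invariant on the composed trace itself and rebuild the views at each step.

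Fix a composed trace $\tau$ of independent protocols. Put

$$O_j=\mathrm{Own}_j(\tau)\cup A_j\qquad(1\le j\le n).$$

These sets are pairwise disjoint, by the freshness of nonces and (I2). Let $D$ be the set of seals that lie in no $O_j$. By (I1), $\mathrm{Sh}_j(\tau)\subseteq D$ for every $j$.

We make the intruder's deductions explicit by inserting finitely many *intruder steps* between the events. Events and intruder steps together are called *steps*. Let $\tau_t$ consist of the events among the first $t$ steps. We keep a set $L_t$, starting from $L_0=M_0\cup N_{\rm pub}$.

- If step $t$ is an event, it adds the messages it sends and $\mathrm{Leak}(\tau_t)$.
- If step $t$ is an intruder step, it applies one available symbol or one opening rule to members of $L_{t-1}$ and adds the result.

We insert enough steps that each message read in step $t$ lies in $L_{t-1}$. A *$j$-step* is an event of $P_j$, or an intruder step that applies a symbol of $\Sigma_j$ or builds or opens a seal in $O_j$. The remaining steps are *neutral*. They are operations of $\mathrm{cl}_D$.

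The first lemma traces extracted values back to their origin.

**Lemma 9.** *For every step $t$ and every $j$:*

1. $\mathrm{Got}_j(\tau_t)\subseteq L_{t-1}$;
2. *if $t$ is a $j$-step of the intruder, its result lies in $O_j\cup L_{t-1}\cup\mathrm{Put}_j(\tau_t)$.*

*Proof.* At any moment during step $t$, let $U$ be the set of messages that occur in $L_{t-1}$ or in a value bound so far. We claim:

- (a) every seal in $U$ occurs in $M_0$ or has been built by a run or by the intruder;
- (b) for $j\ge1$, every part of a message in $U\cap A_j$ lies in $L_{t-1}$ or has been put by $P_j$.

Both statements hold initially. Reading, sending, importing and opening add nothing to $U$. Creating or loading a name adds only that name, and building a seal adds only that seal. By $(\ast)$, applying a symbol of $\Sigma_l$ with $l\ne s$ adds at most the result, which then lies in $A_l$. In particular $\mathrm{Leak}$ adds only global names and elements of $A_0$. If $l=j\ge1$, the operation is performed by $P_j$ or by the intruder, so its arguments are put or lie in $L_{t-1}$. By $(\ast)$, each part of the result is an argument or a part of an argument in $A_j$. So (a) and (b) are preserved.

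Consider the result of a $\Sigma_j$-operation that lies outside $A_j$. By $(\ast)$ and (b), it lies in $L_{t-1}$ or has been put by $P_j$.

Next consider a seal that $P_j$ opens in own mode, or a seal in $O_j$ that the intruder opens. In both cases $P_j$ handles this seal in own mode somewhere in $\tau$. By (I1) it does not occur in $M_0$, so by (a) it has been built. If the intruder built it, its arguments lie in $L_{t-1}$. If a run built it, the run used own mode by (I1) and belongs to $P_j$ by (I2), so $P_j$ has put the exposed arguments. Again the result lies in $L_{t-1}$ or has been put by $P_j$.

Messages read in step $t$ lie in $L_{t-1}$, and all other results of $j$-steps of the intruder lie in $O_j$. Since $L_t$ grows with $t$, both assertions follow. ∎

We now define the maps. Fix injections $\nu_{\rm pub}:A\to N_{\rm pub}$ and $\nu_{\rm sec}:A\to N_{\rm sec}$. Let $\beta$ be the $\Sigma$-endomorphism of $A$ that sends both $\nu_{\rm pub}(v)$ and $\nu_{\rm sec}(v)$ to $v$ and fixes all other names.

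Given $i$, call a message *foreign* if it lies in $O_j$ for some $j\ne i$. For each $m$, define $\alpha=\alpha_i^m$ by recursion on parts:

- $\alpha(v)=\nu_{\rm sec}(v)$ if $v\in N_{\rm sec}$, or if $v\in O_j\cap\mathrm{Hid}_j(\tau_m)$ for some $j\ne i$;
- $\alpha(v)=\nu_{\rm pub}(v)$ if $v\in N_{\rm pub}$ or $v$ is any other foreign message;
- $\alpha(v)=v$ for the remaining names;
- $\alpha(c(\bar v))=c(\alpha\bar v)$ for a seal that is not foreign;
- $\alpha(u(\bar v))=u(\alpha\bar v)$ for a message of $A_l$, $l\in\{0,i\}$, written as a $\Sigma_l$-term $u$ in its parts $\bar v$.

By Lemma 1, the last clause does not depend on the choice of $u$.

**Lemma 10.** *The map $\alpha=\alpha_i^m$ has the following properties.*

1. *It commutes with the symbols of $\Sigma_0\cup\Sigma_i$, and with building and opening any seal that is not foreign.*
2. *$\beta\alpha$ is the identity. In particular, $\alpha$ is injective.*
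3. *$\alpha(v)\in A_i$ if and only if $v\in A_i$.*
4. *It fixes every element of $M_0$.*

*Proof.* (1) For $l\in\{0,i\}$, the map $\alpha$ is the $\Sigma_l$-homomorphism that extends its own restriction to the free generators $A\setminus A_l$. It commutes with building by definition. An opening rule involves only one seal symbol and $\Sigma_0$-terms, so $\alpha$ maps an instance of the rule whose seal is not foreign to another instance.

(2) This is an induction on parts, since $\beta$ is a homomorphism.

(3) Names and foreign messages go to names. We show by induction that every other message stays in its set $A_l$. This is clear for seals. Let $v\in A_l$, with $l\in\{0,i\}$, have parts $\bar v$. By induction the messages $\alpha\bar v$ lie outside $A_l$, and they generate $\alpha(v)$. If $\alpha(v)$ were outside $A_l$, it would be a free generator and hence one of the $\alpha\bar v$. By injectivity $v$ would be one of its own parts, which is impossible.

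(4) Only global names, elements of $A_0$ and seals occur in $M_0$, and by (I1) none of these seals is foreign. ∎

By (1) and (2), the genericity of the contract applies to $\alpha$.

The invariant is as follows. Call $m$ *safe* if:

- **(A)** the history of $\tau_m$ lies in $\psi$, and for each $j$ the values exported by $P_j$ in $\tau_m$ lie in $O_j$;
- **(B)** for each $j$ and each $j$-step $t\le m$, every message sent or derived in that step lies in
$$\mathrm{cl}_D\Bigl(L_{t-1}\cup\mathrm{Leak}(\tau_t)\cup\bigl(O_j\setminus\mathrm{Hid}_j(\tau_m)\bigr)\Bigr).$$

**Lemma 11.** *Let $m$ be safe and let $\alpha=\alpha_i^m$. Then $\alpha(L_t)\subseteq K(\alpha\cdot\tau_t)$ for all $t\le m$, and $\alpha\cdot\tau_m$ is an isolated trace of $P_i$. If step $m+1$ is an $i$-step, then $\alpha\cdot\tau_{m+1}$ is also an isolated trace, and the inclusion holds for $t=m+1$ as well.*

*Proof.* We prove the inclusion by induction on $t$. For $t=0$ it follows from Lemma 10(4) and $\alpha(N_{\rm pub})\subseteq N_{\rm pub}$. For the inductive step, genericity gives $\alpha(\mathrm{Leak}(\tau_t))=\mathrm{Leak}(\alpha\cdot\tau_t)$. Let $v$ be sent or derived in step $t$.

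- If $P_i$ sends $v$, it sends $\alpha(v)$ in the view.
- If step $t$ is neutral, or is an $i$-step of the intruder, then by Lemma 10(1) the intruder of the view can perform the same operation.
- If it is a $j$-step with $j\ne i$, then $t\le m$ and (B) applies. The map $\alpha$ sends $O_j\setminus\mathrm{Hid}_j(\tau_m)$ into $N_{\rm pub}$. It sends $L_{t-1}\cup\mathrm{Leak}(\tau_t)$ into $K(\alpha\cdot\tau_t)$, and it commutes with the operations of $\mathrm{cl}_D$. So $\alpha(v)\in K(\alpha\cdot\tau_t)$.

We now check that the view is an isolated trace. Its values contain no symbol of $\Sigma_j$ for $j\ne0,i$, and its history lies in $\chi$ by genericity.

In an event of $P_i$, the reads are possible by the inclusion just proved. The map $\alpha$ fixes global names and the nonces of $P_i$. By (I2), $P_i$ handles no foreign seal, so its operations are preserved by Lemma 10(1). Imports and equality guards are preserved, and $\alpha$ maps $N\setminus N_g$ into itself. If a guard $\forall\bar z.\ \bar t\ne\bar u$ failed in the view, then applying $\beta$ to the witnessing equalities would make it fail in $\tau$.

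All environment events belong to $\tau_m$. After each of them the history lies in $\psi$, by (A), prefix closure and genericity. By (A), the values they export are foreign, so they are mapped to names. Genericity and injectivity show that a value is hidden exactly when its image is. These names therefore lie in $N_{\rm sec}$ or $N_{\rm pub}$ as required. ∎

*Proof of Theorem 8.* We show by induction that every $m$ is safe. This is trivial for $m=0$, and a neutral step preserves safety.

Let $m$ be safe and let step $m+1$ be a $j$-step. Put $\alpha=\alpha_j^m$. By Lemma 11, $\sigma=\alpha\cdot\tau_{m+1}$ is an isolated trace of $P_j$, so it satisfies (D1)–(D3). By Lemma 10(2,3) and genericity, the sets $\mathrm{Own}_j$, $\mathrm{Put}_j$, $\mathrm{Got}_j$, $\mathrm{Sh}_j$, $\mathrm{Hid}_j$ and $\mathrm{Leak}$ of $\alpha\cdot\tau_t$ are the images under $\alpha$ of those of $\tau_t$. Hence (D1) and (D2) give (A) for $m+1$.

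For an index $k\ne j$, condition (B) is unchanged, because $\mathrm{Hid}_k(\tau_{m+1})=\mathrm{Hid}_k(\tau_m)$. For $j$ itself we prove (B) again for all steps, since $\mathrm{Hid}_j$ may have grown.

Write $H=\mathrm{Hid}_j(\tau_{m+1})$, and let $v$ be sent or derived in a $j$-step $t\le m+1$. By Lemma 9(2) and the definition of $\mathrm{Put}_j$,

$$v\in L_{t-1}\cup(O_j\setminus H)\qquad\text{or}\qquad v\in\mathrm{Put}_j(\tau_t)\cup H.$$

In the first case there is nothing to prove. In the second, Lemma 11 gives $\alpha(v)\in K(\alpha\cdot\tau_t)$, so (D3) gives $\alpha(v)\in\mathrm{Clean}_j(\alpha\cdot\tau_t,\sigma)$. Now apply $\beta$. It fixes $M_0$, undoes $\alpha$, and maps every operation and every instance of an opening rule to another one. We obtain

$$v\in\mathrm{cl}_{\mathrm{Sh}_j(\tau_{m+1})}\Bigl(M_0\cup\mathrm{Leak}(\tau_t)\cup\mathrm{Got}_j(\tau_t)\cup\bigl(\mathrm{Own}_j(\tau_{m+1})\setminus H\bigr)\Bigr).$$

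Here $\mathrm{Sh}_j(\tau_{m+1})\subseteq D$ and $\mathrm{Own}_j(\tau_{m+1})\subseteq O_j$. By Lemma 9(1), $M_0\cup\mathrm{Got}_j(\tau_t)\subseteq L_{t-1}$. This proves (B) and completes the induction.

Let $m$ be the last step and let $\alpha=\alpha_i^m$. By Lemma 11, $\alpha\cdot\tau$ is an isolated trace. The map $\alpha$ depends on $\tau$ but not on the inserted intruder steps. Given a prefix $\tau'$ and $v\in K(\tau')$, we may therefore insert a derivation of $v$ directly after $\tau'$. Lemma 11 then gives $\alpha(v)\in K(\alpha\cdot\tau')$.

Finally, compare a property of $P_i$ on $\tau$ and on $\alpha\cdot\tau$. Positions, signals and runs of $P_i$ correspond bijectively. Since $\alpha$ is injective and fixes the global names, all atoms keep their truth values, except that a knowledge atom may change from false to true. Knowledge atoms occur only negatively. So a property that holds for $\alpha\cdot\tau$ holds for $\tau$. ∎

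### 3.4 Verifying discretion

We now reduce (D3) to more familiar claims about $P_i$. This needs some notions that describe the flow of data within a role.

A *source* is an instruction that loads a global name, applies a restricted symbol or imports a value. A *shared operation* applies an unrestricted symbol of $\Sigma_0$ or handles a seal in shared mode.

Fix a set of sources and shared operations, called *harmless*, whose results lie in $M_0\cup\mathrm{Leak}$ at the end of their event, in every isolated trace. Typical examples are loading an agent name and computing a long-term public key.

The *visible* variables form the least set such that:

- a variable is visible if it is sent, is an exposed argument of an own-mode build, or is an argument of a $\Sigma_i$-operation;
- if a shared operation that is not harmless has a visible result, its arguments are visible.

For an isolated trace $\sigma$, let $S(\sigma)$ consist of $\mathrm{Hid}_i(\sigma)$ and the values that non-harmless sources assign to visible variables in $\sigma$. These are the shared secrets that $P_i$ might disclose.

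The *components* of a pair are the components of its two halves. Any other message is its own only component.

**Theorem 12.** *Suppose that every isolated trace $\sigma$ of $P_i$ satisfies (D1), (D2) and the following two conditions.*

- **(S1)** *$S(\sigma)$ contains no pair, and $S(\sigma)\cap K(\sigma')\subseteq M_0\cup\mathrm{Leak}(\sigma')$ for every prefix $\sigma'$.*
- **(S2)** *Let a shared operation with a visible result be executed that is not harmless and does not build or open a pair. Then every component of its arguments that lies in $S(\sigma)$ lies in $M_0\cup\mathrm{Leak}$ at the end of that event.*

*Then $P_i$ is discreet.*

*Proof.* Fix a prefix $\sigma'$ of $\sigma$ and put $C=\mathrm{Clean}_i(\sigma',\sigma)$. Let $T$ be the least superset of $C\cup S(\sigma)$ that is closed under forming pairs that belong to $\mathrm{Sh}_i(\sigma)$. Since $S(\sigma)$ contains no pair, induction on the construction of $T$ gives:

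$(\dagger)$ If $w\in T$ and every component of $w$ that lies in $S(\sigma)$ lies in $C$, then $w\in C$.

We claim that every visible variable bound in $\sigma'$ has its value in $T$. We argue by induction along $\sigma'$, according to the instruction that binds the variable.

- A read or a harmless instruction yields an element of $C$. Any other source yields an element of $S(\sigma)$.
- An element of $\mathrm{Own}_i(\sigma)$ lies in $C$ or in $\mathrm{Hid}_i(\sigma)\subseteq S(\sigma)$.
- Any other result of an own-mode opening or a $\Sigma_i$-operation lies in $\mathrm{Got}_i(\sigma')\subseteq C$ or has already been put. In the latter case it is the value of an earlier visible variable.
- A pair is built from the values of two visible variables, so it lies in $T$.
- If a pair $w\in T$ is opened, then $w\in\mathrm{Sh}_i(\sigma)$, and $w$ lies in $C$ or was formed from two elements of $T$. Either way its halves lie in $T$.
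- The arguments of any other shared operation are visible. By (S2) and $(\dagger)$ they lie in $C$, and so does the result.

This proves the claim. Now let $v\in(\mathrm{Put}_i(\sigma')\cup\mathrm{Hid}_i(\sigma))\cap K(\sigma')$. Then $v\in T$, and the components of $v$ lie in $K(\sigma')$. By (S1) and $(\dagger)$, $v\in C$. This is (D3). ∎

If pairing and unpairing are the only shared operations, (S2) is vacuous. What remains of (D3) is the secrecy of the shared keys, the kind of hypothesis used in [7] and [3]. If $S(\sigma)$ is empty, nothing of (D3) remains.

**Corollary 13.** *Let $P_1,\dots,P_n$ be independent. Suppose that $\psi$ contains all histories, that no protocol exports a value, and that every source with a visible result is harmless. Then every property of a protocol $P_i$ that holds in isolation holds in all composed traces.*

*Proof.* Conditions (D1) and (D2) are trivial, and $S(\sigma)$ is always empty. Apply Theorems 12 and 8. ∎

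Thus a long-term key may enter any algebraic computation, in any theory, as long as the outcome reaches the network only through blind positions of own-mode seals. Dynamic corruption is allowed. This covers $P$ and $Q'$ from the introduction.

In the setting of [1] there are no equations, every encryption is in own mode, and long-term secrets appear only as keys, so they are never visible. For executable roles, and an initial knowledge made of names and keys, Corollary 13 then gives the two basic preservation theorems of [1], without the restriction of variables to nonces.

Other uses of a shared secret can be declared in the contract. Suppose $P_j$ sends $s\oplus k$, where $s$ is a global secret and $k$ is one of its own hashes. It can export $k$, with $s\oplus k$ entering $\mathrm{Leak}$. The other protocols are then analysed against an intruder who receives $s\oplus k'$ for secret names $k'$.

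The next theorem shows that, in every theory, discretion cannot be weakened for protocols that only compute with their inputs and the long-term keys.

**Theorem 14.** *Let $\Sigma=\Sigma_0$, with $E_0$ arbitrary. Let $\chi$ and $\psi$ contain all histories, and let $\mathrm{Leak}$ be empty. For a protocol $Q$ that creates no names and issues no signals, the following are equivalent.*

1. *$Q$ is discreet.*
2. *For every discreet protocol $P$, every property of $P$ that holds in isolation holds in all composed traces of $P$ and $Q$.*

*Proof.* There are no seals, so independence is automatic, and (1) implies (2) by Theorem 8. We write $\mathrm{cl}$ for $\mathrm{cl}_\emptyset$.

Suppose that $Q$ is not discreet. Then (D3) fails. Take a shortest isolated trace in which $Q$ reads messages $\bar t$ and sends some $v\notin\mathrm{cl}(M_0\cup\bar t)$. By minimality, every message sent before the last event lies in the closure of $M_0$ and the messages read up to then. By induction, the intruder knowledge before each event is $\mathrm{cl}(M_0\cup N_{\rm pub})$. Hence $\bar t\subseteq\mathrm{cl}(M_0\cup\bar a)$ for finitely many distinct names $\bar a$ in $N_{\rm pub}$, and $v$ is a term in $\bar a$ and global names.

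Let $P$ have one role with two events. The first creates nonces $\bar b$ and sends $\bar t[\bar b/\bar a]$. The second reads $y$ and checks that $y=v[\bar b/\bar a]$. The messages that $P$ sends lie in the closure of $M_0$ and its own nonces, so $P$ is discreet.

In isolation the second event never occurs. To see this, fix a run with nonces $\bar b$. Let $\gamma$ be the endomorphism that fixes the global names, sends $\bar b$ to $\bar a$, and sends every other name to an unrestricted constant. It maps the messages of this run to $\bar t$, and those of other runs into $\mathrm{cl}(M_0)$. So it maps the intruder knowledge into $\mathrm{cl}(M_0\cup\bar t)$. This set does not contain $v=\gamma(v[\bar b/\bar a])$.

In the composition the second event does occur. Exchanging $\bar a$ and $\bar b$ is an automorphism of $A$ that preserves all instructions of $Q$. The intruder feeds $\bar t[\bar b/\bar a]$ to $Q$, receives $v[\bar b/\bar a]$, and returns it to $P$. So (2) fails. ∎

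### 3.5 Sequential composition

Let $P=P_1$ and $Q=P_2$ have roles $P_r^\rho$ and $Q_r^\rho$ for each role name $r$ and each assignment $\rho$ of agents. The role $P_r^\rho$ binds a variable $c$ and ends with the signal $\mathsf{out}_r(\rho,c)$. The role $Q_r^\rho$ begins by importing $d$ with $\mathsf{in}_r(\rho,d)$. The only condition that $\chi$ puts on these signals is the matching of Example 4.

The *chain* $P\cdot Q$ executes $P_r^\rho$ followed by $Q_r^\rho$ with $d=c$, and keeps both signals. Consider a trace of $P\cdot Q,P_3,\dots,P_n$. Cutting each run of the chain at the junction gives a composed trace of $P_1,\dots,P_n$ with the same events. Under the hypotheses of Theorem 8, the chain therefore inherits all properties of $P$ and of $Q$. It remains to join the two halves of the authentication property, and here we follow the argument of [1].

Suppose that each read in $P$ or $Q$ is paired with a send in another role of the same protocol. Let $\preceq$ be the reflexive, transitive relation on events generated by the order within roles and by placing each send before its read.

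A completed run with last event $e$ *synchronises* if it has a *cast*. A cast consists of runs with the same $\rho$, one for each role that has an event $\preceq e$, and it includes the given run. For every read $\preceq e$, the runs of the cast must have performed the paired send and then the read, with the same message.

We call $\rho$ *honest* in a trace if none of its agents is corrupted in that trace.

**Theorem 15.** *Let $P_1,\dots,P_n$ be independent and discreet. Suppose that in isolated traces the following hold for every honest $\rho$.*

1. *Every completed run of $P$ with assignment $\rho$ has a cast whose runs have all bound $c$ to the same value.*
2. *No two runs of the same role $P_r^\rho$ bind $c$ to the same value.*
3. *Every completed run of $Q$ with assignment $\rho$ has a cast whose runs have all bound $d$ to the same value.*

*Then in every trace of $P\cdot Q,P_3,\dots,P_n$, every completed run of $P\cdot Q$ with an honest assignment synchronises. The casts of different such runs of the same role can be chosen disjoint.*

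*Proof.* The three hypotheses are properties of $P$ or of $Q$. By Theorem 8 they hold in the trace obtained by cutting the runs.

Take a completed run of the chain with honest $\rho$, last event $e$, and $c=v$. By (2), each role $r$ has at most one run $p_r$ of the chain with assignment $\rho$ and $c=v$. We show that the $p_r$ provide a cast.

By (3), the $Q$-half of the given run has a cast whose members have $d=v$. These members are therefore the $Q$-halves of runs $p_r$. No event of $Q$ precedes an event of $P$ under $\preceq$, so this cast accounts for all reads of $Q$ that are $\preceq e$.

Now take a read of $P$ that is $\preceq e$. A path from it to $e$ crosses the junction of some role $r$. This role is represented in the cast for $Q$, so $p_r$ exists and has completed its $P$-half. By (1), that half has a cast whose members have $c=v$, and these are again halves of runs $p_{r'}$. The read precedes the end of $P_r^\rho$, so this cast accounts for it.

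Finally, by (2), different completed runs of one role with the same $\rho$ have different values of $c$. Their casts are therefore disjoint, as are casts with different assignments. ∎

Traces are closed under prefixes, so corruptions that happen after a run has completed do not affect its synchronisation.

## 4 The Noise Framework

Noise [17] is a family of Diffie–Hellman handshakes, whose members have been analysed individually in great detail [12]. We show that symbolic analyses of trace properties remain valid when an agent uses one static key in several of them.

### 4.1 The model

Let $E_0$ be any theory in which public keys and Diffie–Hellman values are computed with unrestricted symbols. It may include group multiplication, inverses or elements of small order.

The three outputs of the key derivation function are binary seal symbols $\mathsf{kdf}_1,\mathsf{kdf}_2,\mathsf{kdf}_3$ with blind positions. They are handled in own mode. The transcript hash, authenticated encryption and pairing are further seal symbols, handled in shared mode.

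Static private keys and pre-shared keys are global names, which leak on corruption. The set $M_0$ consists of the agent names, protocol names, public constants and static public keys. Prologues and payloads are public constants, nonces or values read from the network. Roles may also reveal their ephemeral keys and derived keys. Nothing is exported, and $\psi$ contains all histories.

We use two features of the specification.

- **(N1)** The chaining key $ck$ starts as an encoding of the protocol name, which we model by a global name. Afterwards it is only ever replaced by $\mathsf{kdf}_1(ck,\cdot)$. Every key derivation has the current $ck$ as its first argument.
- **(N2)** A static private key is used only to compute its public key and Diffie–Hellman values. These values, and pre-shared keys, are used only as second arguments of key derivations.

### 4.2 Applying the framework

**Theorem 16.** *In this model, let finitely many Noise protocols with distinct names run concurrently with the same static keys and pre-shared keys. Every property of one of them, in the sense of Section 2.5, that holds in isolation holds in the combined system.*

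*Proof.* By (N1), each own-mode instruction has a pattern of the form

$$\mathsf{kdf}_p\bigl(\mathsf{kdf}_1(\cdots\mathsf{kdf}_1(\mathit{name},z_1)\cdots,z_{q-1}),z_q\bigr).$$

In any instance, following first arguments leads to $\mathit{name}$. So own-mode patterns of different protocols do not unify. Shared-mode patterns have other head symbols, and no seal occurs in $M_0$. By Proposition 6 the protocols are independent.

Declare harmless the instructions that load public values or compute a static public key. Visibility passes from a result to its arguments only through shared operations, so it stops at every key derivation. By (N2), no static private key or pre-shared key is visible. Corollary 13 applies. ∎

The proof makes no assumption about the security of the other handshakes. It needs no labels on the Diffie–Hellman function, the encryption or the transcript hash.

## 5 Related Work

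### 5.1 Composition theorems

Disjoint encryption is due to Guttman and Thayer [13], whose theorem already allows tickets. Cortier and Delaune [8] gave a criterion based on non-unifiability, for untyped protocols over a fixed set of primitives.

Ciobâcă and Cortier [7] admit arbitrary primitives with disjoint signatures, together with shared tagged encryption and hashing. Arapinis, Cheval and Delaune [3] enlarge the fixed common signature and also treat equivalence properties. Cheval, Cortier and Warinschi [5] relax the tagging requirement for composition with a public key infrastructure. The replacement of foreign subterms by names, which underlies Lemma 10, comes from this line of work and from the combination of equational theories [4].

Hess, Mödersheim and Brucker [14] treat shared state, shared secrets and declassification in a typed free algebra. Our contracts are modelled on their interfaces and on the trace restrictions of [1]. The circular use of promises is assume–guarantee reasoning in the style of Abadi and Lamport [2]. Composition under dynamic corruption is the subject of [10].

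Malladi [15] treats secrecy for protocols that share exclusive-or. He requires that summands from different protocols do not unify, and that long-term shared keys do not appear as summands.

What is new here is the treatment of an arbitrary shared theory that acts on shared secrets. It rests on condition (D3), on the invariant (B) that carries this condition from one view to the others, and on Theorems 12 and 14. The calculi of the cited papers differ from ours, and we do not claim to contain each of their results.

### 5.2 Protocol logics

Protocol Composition Logic [11] composes proofs by checking that each protocol respects the invariants of the others. Cryptis, recently extended to Diffie–Hellman group operations [6], composes proofs of protocols that use distinct tags. Such logics can deal with common algebraic operators, but the algebra is fixed and the components must be proved in the logic. Theorem 8 holds for every theory and does not depend on how the components are verified.

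### 5.3 Key reuse in the computational model

Patton and Shrimpton [16] study key reuse through context-separable interfaces, and they apply their framework to Noise. The principle that a context label makes key reuse safe is central to their work, and their guarantees are computational. Theorem 16 is a symbolic counterpart that covers all properties of Section 2.5 at once.

## 6 Conclusion

Independent and discreet protocols can be verified separately, even when they apply the same algebraic operators to the same keys. If shared keys reach the network only through labelled hashes or the keys of labelled ciphertexts, and no secrets are passed, the conditions can be checked by inspection.

The results have two main limits. First, we have proved the necessity of discretion only for the protocols of Theorem 14. A protocol that masks a shared secret with a nonce may be safe without being discreet, and the mask must then be declared in the contract.

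Second, the hypotheses do not preserve indistinguishability. In the usual symbolic Diffie–Hellman theory, an intruder who knows $g^x$ cannot tell $(g^e,g^{xe})$ from $(g^e,g^{e'})$ for fresh $e,e'$. The discreet protocol $Q'$ of the introduction separates the two: the intruder submits the first element and compares the answer with the hash of the second. A composition theorem for privacy in this setting would have to give such tests to the intruder of the isolated protocol.
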